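\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\KK}{\mathbb{K}}

\begin{document}

\title{Equilibrium Arrival Times to a Queue in Closed Form:\\ Poisson Populations with Discrete Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Customers choose when to come to a single first-come first-served server, and pay linearly for waiting, for tardiness and for their place in the order of arrivals. We solve this game for a Poisson number of customers by means of an explicit transform that linearizes the equilibrium equation, for any service distribution with a finite mean. If the service time takes finitely many values in each bounded interval, then the symmetric equilibrium is piecewise elementary: it is a finite expression in exponentials and logarithms. The expression has one free constant, which is fixed by normalization and is explicit when there is no tardiness cost and no closing time. For other service distributions the equilibrium is the limit of an explicit iteration. The result fails for fixed populations. In the order penalty model with early birds and no closing time, the equilibrium cannot be expressed even by quadratures when there are three or more customers with deterministic service, or three customers with exponential service.
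\end{abstract}

\section{Introduction}

A customer who wants a good seat has to come before the others, and one who wants a short wait has to avoid them. Ravner \cite{R} studied this conflict by adding an order penalty to the arrival game of Glazer and Hassin \cite{GH}. He found the equilibrium of the two customer game explicitly. For larger populations, fixed or Poisson, he obtained a nonlinear system of differential equations and solved it numerically.

This has been the usual situation in the subject since 1983 (see \cite{HR}). The equilibrium arrival rate is a function of the probability that the queue is empty, and that probability depends on the whole history of the arrival rate. Apart from degenerate cases and fluid approximations, we know of no explicit equilibrium of this continuous time game with more than two customers.

We show that the Poisson game can be solved. Let $\Lambda(t)$ be the expected number of arrivals by time $t$, and let $S_k$ be a sum of $k$ independent service times. Define
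\begin{equation}\label{eq:T}
\TT\Lambda(t)=\sum_{k\ge0}\E\big[\varphi_k(\Lambda(t-S_k));\,S_k\le t\big],
\qquad \varphi_k(u)=\frac{(-u)^ke^u}{k!}.
\end{equation}
In equilibrium, $\TT\Lambda$ is a known function. When early birds are allowed, it is a linear combination of the transforms of three straight lines. The first term of \eqref{eq:T} is $e^{\Lambda(t)}$ and the others involve only the past, so $\Lambda$ is recovered by taking logarithms. For deterministic, lattice or empirical service distributions, this gives a formula with no integrals and no limits.

The order penalty model is the natural starting point. Its indifference condition holds on the entire half line and its initial condition is known, so its Laplace transform contains no unknown boundary term. The resulting identity turns out to be causal. It therefore also applies to the cost structures and admission rules of \cite{GH,HK,H,JS}.

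Section \ref{sec:det} presents the solution for deterministic service times. Section \ref{sec:gen} proves it for general service times, with or without tardiness costs, early birds and a closing time. For the order penalty model it also gives the exact mean and the exact tail constant. Section \ref{sec:fixed} treats fixed populations, and shows that already for three customers the model of \cite{R} has no solution by quadratures. Section \ref{sec:end} lists some open questions.

\begin{remark}
The main results are Theorems \ref{thm:main}, \ref{thm:closed} and \ref{thm:no}. The linearization itself is Lemma \ref{lem:key}.
\end{remark}

\subsection{Model}

A single server opens at time $0$ and serves in order of arrival, with ties broken uniformly at random. Service times are independent of each other and of the arrivals. They are distributed as $S>0$, with law $G$ and mean $m<\infty$. Each customer faces a Poisson number of others with mean $\lambda>0$, except in Section \ref{sec:fixed}, where she faces exactly $N$ others.

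Arrivals are admitted until a closing time $T\in(0,\infty]$. Arrivals before time $0$ (\emph{early birds}) may be allowed or forbidden. A customer pays $\alpha>0$ per unit of waiting, $\beta\ge0$ per unit of time from the opening until her service starts, and $\gamma\ge0$ for each customer ahead of her. We assume that $T<\infty$ or $\beta+\gamma>0$. We choose the unit of cost so that $\alpha=1$, and put
\[
\kappa=1+\beta,\qquad \sigma=\kappa m+\gamma .
\]
By the \emph{index cost model} we mean the case $\beta=0<\gamma$ and $T=\infty$, with early birds.

Suppose that the others arrive independently with cdf $F$, and let $\Lambda=\lambda F$ (or $NF$). For $t\ge0$ let $V(t)$ be their workload, and put
\[
p(t)=\Prob(V(t)=0),\qquad I(t)=\int_0^tp(u)\,du .
\]
Let $I(t)=0$ for $t<0$. The time at which a customer starts service is the work of her predecessors plus the idle time before her arrival. Hence the expected cost of joining behind everyone who has come by time $t$ is
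\begin{equation}\label{eq:cost}
c(t)=\sigma\Lambda(t)+\kappa I(t)-t .
\end{equation}
For $t\ge0$ this can also be written as
\begin{equation}\label{eq:cost2}
c(t)=\kappa\,\E V(t)+\beta t+\gamma\Lambda(t).
\end{equation}
The actual cost of arriving at $t$ is $c(t)-\frac\sigma2(\Lambda(t)-\Lambda(t-))$. We call $F$ an \emph{equilibrium} if this cost is at least some constant $c_e$ at every admissible time, with equality $F$-almost everywhere. Thus all equilibria in this paper are symmetric.

\subsection{Preliminary analysis}

The next two lemmas are of a familiar kind (compare \cite{JS,R,B}). We prove them because we need general service times together with all three costs.

\begin{lemma}\label{lem:shape}
Let $a=\Lambda(0)$. For either type of population, $F$ is an equilibrium if and only if the following two conditions hold.
\begin{itemize}
\item[(1)] With early birds, $c_e=\sigma a$ and $\Lambda(t)=(a+t/\sigma)^+$ for $t\le0$. Without them, $c_e=\sigma a/2$.
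\item[(2)] At every admissible $t\ge0$,
\begin{equation}\label{eq:refl}
\Lambda(t)=\max\Big\{a,\ \frac1\sigma\max_{0\le u\le t}\big(c_e+u-\kappa I(u)\big)\Big\}.
\end{equation}
\end{itemize}
For any solution of \eqref{eq:refl}, the indifference set $\{t\ge0:c(t)=c_e\}$ is empty or an interval. If $\beta=0$, then it contains every time after its first point.
\end{lemma}

\begin{proof}
It is strictly cheaper to come just before an atom than at the atom. So an equilibrium has no atom, except at $0$ when early birds are forbidden. Hence $c$ is continuous on the admissible times and $c\ge c_e$, with equality on the support of the continuous part of $\Lambda$. For admissible $u\le t$ this gives
\[
\sigma\Lambda(t)\ge\sigma\Lambda(u)\ge c_e+u-\kappa I(u),
\]
with equality if $u$ is the last point of that support not exceeding $t$. This proves \eqref{eq:refl}. With early birds it also gives $\sigma\Lambda(t)=(c_e+t)^+$ for $t\le0$, and (1) follows because $c_e\ge0$. Without early birds the cost at $0$ is $\sigma a/2$. This equals $c_e$ if $a>0$, and also if $a=0$, since costs are nonnegative.

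Conversely, \eqref{eq:refl} implies that $c\ge c_e$ and that $\Lambda$ grows only where $c=c_e$. Together with (1), this is the equilibrium condition.

Finally, there are no arrivals on an interval where $c>c_e$. There $p$ is nondecreasing, so $c$ is convex, and it cannot equal $c_e$ at both ends. If $\beta=0$, then $c$ is also nonincreasing there, so it cannot equal $c_e$ at the left end.
\end{proof}

Let $Z$ be a compound Poisson process with unit rate and jump law $G$. For a Poisson population, the work that has arrived by time $t$ is $Z(\Lambda(t))$. This defines $p=p_\Lambda$ and $I=I_\Lambda$ for every continuous nondecreasing $\Lambda\ge0$ on $[0,\infty)$. From now on $c_e$ is tied to $a$ by Lemma \ref{lem:shape}(1).

\begin{lemma}\label{lem:unique}
Let the population be Poisson. For each $a\ge0$, equation \eqref{eq:refl} has a unique solution $\Lambda_a$ on $[0,\infty)$, and on each initial interval. There is a unique equilibrium, and it corresponds to the unique root $a$ of $\Lambda_a(T)=\lambda$. If $\beta=0$ and $T=\infty$, then the root is
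\begin{equation}\label{eq:a}
a=\frac{\lambda\gamma}{\sigma}\ \text{ with early birds},\qquad
a=\min\Big\{\lambda,\frac{2\lambda\gamma}{\sigma}\Big\}\ \text{ without them}.
\end{equation}
\end{lemma}

\begin{proof}
Given $\Lambda$ and $\tilde\Lambda$, put $\Delta(t)=\sup_{u\le t}(\tilde\Lambda(u)-\Lambda(u))^+$. The idle time up to $t$ is $\sup_{0\le u\le t}(u-Z(\Lambda(u)))^+$, which decreases as $\Lambda$ increases. So $I_{\tilde\Lambda}\ge I_{\Lambda+\Delta}$. By superposition of Poisson processes, $p_{\Lambda+\Delta}\ge e^{-\Delta}p_\Lambda\ge p_\Lambda-\Delta$. Therefore
\begin{equation}\label{eq:lip}
I_\Lambda(t)-I_{\tilde\Lambda}(t)\le\int_0^t\Delta(u)\,du .
\end{equation}
Picard iteration now gives a unique $\Lambda_a$. Gronwall's inequality shows that it is nondecreasing in $a$, and gives the upper bound in
\begin{equation}\label{eq:slope}
\tfrac12(a'-a)\le\Lambda_{a'}(t)-\Lambda_a(t)\le(a'-a)e^{\kappa t/\sigma},\qquad a'>a.
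\end{equation}
The lower bound follows from \eqref{eq:refl}, since $I_{\Lambda_{a'}}\le I_{\Lambda_a}$. Also $\Lambda_0=0$. It remains to check that $\Lambda_a(\infty)$ is finite and continuous in $a$ when $\beta+\gamma>0$.

If $\beta>0$, then by \eqref{eq:cost2} the function $\Lambda_a$ is constant after time $c_e/\beta$, and \eqref{eq:slope} applies. If $\beta=0<\gamma$, then $\gamma\Lambda_a\le c_e$ at every point of growth. The total work therefore has a finite mean, so $\E V(t)\to0$, and $c\ge c_e$ gives $\gamma\Lambda_a(\infty)\ge c_e$. Thus $\Lambda_a(\infty)=\max\{a,c_e/\gamma\}$, which also yields \eqref{eq:a}.
\end{proof}

\subsection{Related literature}

The game with a Poisson population and waiting costs is due to Glazer and Hassin \cite{GH}. Hassin and Kleiner \cite{HK} removed the early birds. Tardiness costs were studied by Haviv \cite{H} and by Juneja and Shimkin \cite{JS}, and order penalties by Ravner \cite{R}. These papers assume exponential service times. For general service times, Breinbjerg \cite{B} gave a constructive characterization and a uniqueness theorem, and Sakuma, Masuyama and Fukuda \cite{SMF} gave an algorithm in discrete time.

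Our proof starts from the equation of Tak\'acs \cite{Ta}. Reich \cite{Re} used it to derive an integral equation for the emptiness probability under a \emph{given} time dependent input, and identity \eqref{eq:takacs} below belongs to that theory. The new step is that indifference removes the emptiness probability from the identity, and that what remains can be inverted.

The idea of describing an unknown curve by integrals of exponentials along it comes from free boundary problems. See Dewynne et al.\ \cite{DHOX}, Berestycki, Brunet and Derrida \cite{BBD}, and the recent work of Blore and Hambly \cite{BH}. Baker, Hambly and Jettkant \cite{BHJ} relate such problems to reflected Brownian motions driven by their mean local time, which are diffusion analogues of \eqref{eq:refl}. In our setting the input is a pure jump process, and this is what isolates the term $e^{\Lambda(t)}$ in \eqref{eq:T}.

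The transform of a straight line is the classical alternating series for the M/G/1 waiting time, due to Erlang for deterministic service (see Shiu \cite{Sh} for the general case). Section \ref{sec:fixed} uses the valuation method of Rosenlicht \cite{Ro}.

\section{Deterministic service times}\label{sec:det}

Consider the index cost model with a Poisson population and $S\equiv1$. After the opening, indifference means that $\sigma\Lambda'=1-p$. On $(0,1)$ we have $p(t)=e^{-\Lambda(t)}$, and on $(1,2)$ we have $p(t)=e^{-\Lambda(t)}(1+\Lambda(t-1))$. In both cases the equation for $e^\Lambda$ is linear. Proceeding in this way, one expects a further layer of integration on every unit interval. In fact all the integrals are elementary.

\begin{theorem}\label{thm:det}
In the Poisson index cost model with $S\equiv1$, let $\sigma=1+\gamma$ and $a=\lambda\gamma/\sigma$. The equilibrium is $F=\Lambda/\lambda$, where $\Lambda(t)=(a+t/\sigma)^+$ for $t\le0$, and for $t\ge0$,
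\[
\Lambda(t)=\log\Bigg(1+\sum_{k=0}^{\lfloor t\rfloor}\Big[\varphi_k\Big(a+\frac{t-k}\sigma\Big)-\varphi_k\Big(\frac{t-k}\sigma\Big)\Big]-\sum_{k=1}^{\lfloor t\rfloor}\varphi_k\big(\Lambda(t-k)\big)\Bigg).
\]
\end{theorem}

This is a special case of Corollary \ref{cor:lines} below. Writing $g(u)=1+(e^a-1)e^{u/\sigma}$, the first two pieces are, for $0\le u\le1$,
\begin{align*}
\Lambda(u)&=\log g(u),\\
\Lambda(1+u)&=\log\Big(g(1+u)+g(u)\log g(u)-\big(ae^a+(e^a-1)u/\sigma\big)e^{u/\sigma}\Big).
\end{align*}
For example, if $\lambda=2$ and $\gamma=1$, then arrivals begin at time $-2$. The values of $F$ at times $0,1,2,3$ are $0.500$, $0.672$, $0.797$ and $0.884$, to three decimals.

\section{General service times}\label{sec:gen}

In this section the population is Poisson, while $G$, the costs and the admission rule are arbitrary. Fix $a\ge0$. Until the first point of the indifference set we have $\Lambda_a=a$ and $I(t)=\E(t-Z(a))^+$. That point is therefore
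\begin{equation}\label{eq:te}
t_e=\inf\{t\ge0:\ \sigma a+\kappa\,\E(t-Z(a))^+-t\le c_e\}.
\end{equation}
With early birds, $t_e=0$. If $t_e=\infty$, then $\Lambda_a\equiv a$ and there is nothing to compute. Otherwise the workload at $t_e$ is $V_0=(Z(a)-t_e)^+$. For $x\ge0$ define
\begin{equation}\label{eq:H}
\ell(x)=\frac x\sigma,\qquad U=\TT\ell,\qquad
H(x)=U(x)-\kappa\,\E\big[U(x-V_0)-1;\,V_0\le x\big].
\end{equation}
Write $\TT L=e^L+\RR L$, so that $\RR$ collects the terms of \eqref{eq:T} with $k\ge1$. Let
\begin{equation}\label{eq:iter}
L_0=0,\qquad L_{n+1}(x)=\log\big\langle H(x)-\RR L_n(x)\big\rangle ,
\end{equation}
where $\langle y\rangle$ is the point of $[e^{-1},e^{1+x/\sigma}]$ nearest to $y$.

\begin{theorem}\label{thm:main}
Suppose that $t_e<\infty$. The functions $L_n$ converge to a continuous function $L$, uniformly on bounded intervals and faster than any geometric sequence. Let $x_b=\sup\{x\ge0: L\text{ is nondecreasing on }[0,x]\}$. Then
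\begin{equation}\label{eq:main}
\TT L=H\quad\text{on }[0,x_b],
\end{equation}
and
\begin{equation}\label{eq:sol}
\Lambda_a(t)=a+L\big(\min\{(t-t_e)^+,x_b\}\big),\qquad t\ge0.
\end{equation}
If $\beta=0$, then $x_b=\infty$. If $S\ge d>0$, then $L=L_n$ on $[0,nd]$.
\end{theorem}

By Lemma \ref{lem:unique}, the equilibrium on $[0,T]$ is $\Lambda_a/\lambda$ for the one value of $a$ that gives total mass $\lambda$.

Call $G$ \emph{discrete} if $S$ takes only finitely many values in each bounded interval. Then so does the set $\Sigma$ of all possible values of $S_0=0,S_1,S_2,\dots$, and for $y\in\Sigma$ the function
\[
q_y(u)=\sum_{k\ge0}\Prob(S_k=y)\,\varphi_k(u)
\]
is $e^u$ times a polynomial.

\begin{theorem}\label{thm:closed}
Let $G$ be discrete and $t_e<\infty$. The function $L$ in \eqref{eq:sol} is given on $[0,x_b]$ by the terminating recursion
\begin{equation}\label{eq:closed}
L(x)=\log\Big(H(x)-\sum_{y\in\Sigma\cap(0,x]}q_y\big(L(x-y)\big)\Big),
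\end{equation}
where $H$ is the finite sum \eqref{eq:H} and $U(x)=\sum_{y\in\Sigma\cap[0,x]}q_y((x-y)/\sigma)$. Consequently, for a Poisson population and discrete $G$, every bounded interval splits into finitely many pieces on which the equilibrium cdf is an elementary function.
\end{theorem}

A hat will denote a Laplace transform, and $\psi=\psi(s)=1-\E e^{-sS}$. We repeatedly use the following observation.
\begin{itemize}
\item[(V)] Let $K$ be a finite measure on $(0,\infty)$. Then $K^{*j}[0,X]\le e^{sX}\hat K(s)^j$ for all $s>0$, and $\hat K(s)\to0$ as $s\to\infty$. So $K^{*j}[0,X]\to0$ faster than any geometric sequence. In particular, a bounded function or finite signed measure $z$ on $[0,X]$ with $|z|\le K*|z|$ is zero.
\end{itemize}

\begin{lemma}\label{lem:key}
Let $L$ be continuous and nondecreasing, with $L(0)=0$. Consider a queue with initial workload $V_0$ and an independent Poisson input with mean function $L$. Let $p$ be its emptiness probability, and put
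\[
D(x)=\sigma L(x)+\kappa\int_0^xp(u)\,du-x .
\]
For every $X>0$, we have $D=0$ on $[0,X]$ if and only if $\TT L=H$ on $[0,X]$.
\end{lemma}

\begin{proof}
Both statements depend only on the restriction of $L$ to $[0,X]$, so we may assume that $L$ is bounded. Fix $s>0$, and let $\phi(x)=\E e^{-sV(x)}$ for the workload $V$ of this queue. Between arrivals, $e^{-sV}$ grows at rate $se^{-sV}\mathbf 1_{\{V>0\}}$. At an arrival it is multiplied by an independent copy of $e^{-sS}$. Taking expectations gives the equation of Tak\'acs,
\[
d\phi=s(\phi-p)\,dx-\psi\phi\,dL .
\]
Multiply by $e^{-sx+\psi L(x)}$ and integrate to obtain
\begin{equation}\label{eq:takacs}
\int_0^\infty e^{-sx+\psi L(x)}p(x)\,dx=\frac1s\,\E e^{-sV_0}.
\end{equation}
Let $A(s)=\int_0^\infty e^{-sx+\psi L(x)}dx$. Integration by parts gives $\psi\int_0^\infty e^{-sx+\psi L}dL=sA-1$. Hence
\begin{equation}\label{eq:defect}
\psi\int_0^\infty e^{-sx+\psi L(x)}\,dD(x)=(\sigma s-\psi)A(s)-\sigma+\frac{\kappa\psi}{s}\,\E e^{-sV_0}.
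\end{equation}

We now invert the transforms. Since
\begin{equation}\label{eq:gen}
e^{\psi u}=\sum_{k\ge0}\varphi_k(u)\,\E e^{-sS_k},
\end{equation}
the function $A$ is the transform of $\TT L$. The same expansion applies to $\ell$ and converges absolutely for $s>2/\sigma$. It gives
\begin{equation}\label{eq:hats}
\hat U=\frac{\sigma}{\sigma s-\psi},\qquad
\hat U-\frac1s=\frac{\psi}{s(\sigma s-\psi)},\qquad
\hat H=\frac{\sigma-\kappa\psi\,\E e^{-sV_0}/s}{\sigma s-\psi}.
\end{equation}
So the right side of \eqref{eq:defect} is $(\sigma s-\psi)\hat Y$, where $Y=\TT L-H$. By \eqref{eq:gen}, the integral on the left is the transform of the signed measure
\[
\nu=e^L\,dD+\sum_{k\ge1}G^{*k}*\big(\varphi_k(L)\,dD\big).
\]
Put $n(x)=\nu[0,x]$. The function $\psi/s$ is the transform of the finite measure $\bar G(dy)=\Prob(S>y)\,dy$. Dividing \eqref{eq:defect} by $s$ and inverting, we get the identity of continuous functions
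\[
n-G*n=\sigma Y-\bar G*Y .
\]
By (V), $Y$ vanishes on $[0,X]$ if and only if $n$ does. If $D$ vanishes there, then so does $\nu$. Conversely, suppose that $\nu$ vanishes there, and let $B=\sup L$. Then $|dD|\le K*|dD|$ on $[0,X]$, with $K=e^B\sum_{k\ge1}B^kG^{*k}/k!$. By (V) and $D(0)=0$, we have $D=0$ on $[0,X]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The map in \eqref{eq:iter} preserves the class of continuous functions that vanish at $0$, because $H(0)=1$ and $\varphi_k(0)=0$ for $k\ge1$. On $[0,X]$ its values are bounded in absolute value by $B=1+X/\sigma$. For two functions with this bound,
\[
|\RR L-\RR\tilde L|\le K*|L-\tilde L|,\qquad K=e^B\sum_{k\ge1}\frac{kB^{k-1}+B^k}{k!}\,G^{*k}.
\]
The truncated logarithm is $e$-Lipschitz. So (V) gives the stated convergence, and shows that the limit $L$ is the only fixed point on any initial interval. If $S\ge d$, then $\RR L(x)$ depends only on values up to $x-d$, and $L_n=L$ on $[0,nd]$ follows by induction.

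By Lemma \ref{lem:shape}, the indifference set of $\Lambda_a$ is an interval $[t_e,t_e+x^*]$, where $x^*=\infty$ if $\beta=0$. The function $\Lambda_a$ is constant after this interval. Apply Lemma \ref{lem:key} to $L^*(x)=\Lambda_a(t_e+x)-a$, for which $D(x)=c(t_e+x)-c_e$. On $[0,x^*]$ we obtain $\TT L^*=H$ and $0\le L^*(x)\le x/\sigma$. Thus $L^*$ is a fixed point of \eqref{eq:iter} there. Hence $L=L^*$ on $[0,x^*]$, and $x_b\ge x^*$.

Suppose that $x_b>x^*$. For some $X>x^*$, the function $L$ is nondecreasing on $[0,X]$ and, by continuity, the truncation is inactive there. So $\TT L=H$ on $[0,X]$. By Lemma \ref{lem:key}, the input $a+L((t-t_e)^+)$ has $c=c_e$ on $[t_e,t_e+X]$. It therefore solves \eqref{eq:refl} on $[0,t_e+X]$, and it equals $\Lambda_a$ there by Lemma \ref{lem:unique}. This contradicts the definition of $x^*$. Hence $x_b=x^*$, which proves \eqref{eq:main} and \eqref{eq:sol}.
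\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:closed}]
Group the terms of \eqref{eq:T} by the value of $S_k$. This gives the formula for $U$ and turns \eqref{eq:main} into \eqref{eq:closed}. The variable $V_0$ takes finitely many values in $[0,x]$, so $H(x)$ is a finite sum. Each substitution of \eqref{eq:closed} into itself lowers the argument by at least the smallest service time, so the recursion terminates. The resulting expression changes only at points of $\Sigma\cup(\Sigma-t_e)$. Before time $t_e$ and after time $t_e+x_b$, the equilibrium is piecewise linear.
\end{proof}

With early birds the solution can be stated without reference to $V_0$.

\begin{corollary}\label{cor:lines}
With early birds and any $G$,
\begin{equation}\label{eq:lines}
\TT\Lambda_a=\TT(a+\ell)-\kappa\,\TT\ell+\kappa\qquad\text{on }[0,x_b].
\end{equation}
\end{corollary}

\begin{proof}
Here $t_e=0$ and $\E e^{-sV_0}=e^{-a\psi}$. Convolve \eqref{eq:main} with the finite signed measure $\sum_k\varphi_k(a)G^{*k}$, whose transform is $e^{a\psi}$. By \eqref{eq:gen}, the left side becomes $\TT(a+L)$. By \eqref{eq:hats}, the right side has transform $e^{a\psi}\hat U-\kappa(\hat U-1/s)$.
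\end{proof}

Since $\TT0=1$, these are the three straight lines mentioned in the introduction. Theorem \ref{thm:det} is the case $S\equiv1$ and $\kappa=1$, with $a$ taken from \eqref{eq:a}.

\begin{remark}
In the index cost model with exactly two customers, indifference reads $\sigma F=\gamma+\bar G*F$ on $[0,\infty)$. By \eqref{eq:hats}, $F=(\gamma/\sigma)U$. So \eqref{eq:H} and \eqref{eq:main} build the Poisson equilibrium out of the two customer equilibrium. This gives an exact form to the observation in \cite{R} that the two customer game carries much of the structure of the model.
\end{remark}

Every service distribution is close to one with a closed form solution.

\begin{corollary}
Let $F_h$ be the equilibrium when service times are rounded up to multiples of $h$. Then $F_h-F=O(h)$ as $h\downarrow0$, uniformly on bounded intervals.
\end{corollary}

\begin{proof}
Rounding changes $\sigma$ by at most $\kappa h$, and $I_\Lambda(t)$ by at most $h\Lambda(t)$. By \eqref{eq:refl}, \eqref{eq:lip} and Gronwall's inequality, it changes $\Lambda_a(t)$ by $O(h)$, uniformly for $a\le\lambda$ and bounded $t$. The last paragraph of the proof of Lemma \ref{lem:unique} gives the same for $\Lambda_a(T)$ when $T=\infty$. By \eqref{eq:slope}, the root $a$ then moves by $O(h)$, and so does the equilibrium.
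\end{proof}

\subsection{Mean and tail behaviour in the index cost model}

The linearization also gives exact formulas when $G$ is not discrete.

\begin{theorem}\label{thm:tail}
In the Poisson index cost model, if $\E S^2<\infty$, then the mean arrival time is
\[
\int t\,dF(t)=\frac{\lambda(m-\gamma)}2+\frac{\E S^2}{2\gamma}.
\]
If some $\eta>0$ satisfies $\E e^{\eta S}=1+\sigma\eta$ and $\E[Se^{\eta S}]<\infty$, then
\[
\lim_{t\to\infty}e^{\eta t}(1-F(t))=\frac{e^{\sigma\eta\lambda}-e^{m\eta\lambda}}{\lambda\eta\,\big(\E[Se^{\eta S}]-\sigma\big)}.
\]
\end{theorem}

\begin{proof}
Let $\rho=m/\sigma$ and $R=\lambda(1-F)$. Then $a=(1-\rho)\lambda$, $L=\rho\lambda-R$ and $D\equiv0$. Rearranging \eqref{eq:defect} gives, for all $s>0$,
\begin{equation}\label{eq:R}
\int_0^\infty e^{-st}\,\frac{1-e^{-\psi R(t)}}{\psi}\,dt
=\frac{\sigma s(1-e^{-\rho\lambda\psi})-\psi(1-e^{-\lambda\psi})}{s\psi(\sigma s-\psi)}.
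\end{equation}
Let $s\downarrow0$. Monotone convergence and $\psi=ms-s^2\E S^2/2+o(s^2)$ yield
\[
\int_0^\infty(1-F(t))\,dt=\frac{\lambda m^2}{2\sigma}+\frac{\E S^2}{2\gamma}.
\]
Subtracting $\int_{-\infty}^0F(t)\,dt=\lambda\gamma^2/(2\sigma)$ gives the mean.

For the tail, let $W$ be the stationary waiting time of the M/G/1 queue with arrival rate $1/\sigma$. We use three standard facts \cite{As}: $\E e^{-sW}=\gamma s/(\sigma s-\psi)$; $\Prob(W>t)\le e^{-\eta t}$; and $e^{\eta t}\Prob(W>t)\to\gamma/(\E[Se^{\eta S}]-\sigma)$. Let $S_e$ have law $\bar G/m$, and take $W$, $S_e$ and $Z$ independent. The right side of \eqref{eq:R} is the transform of
\[
R_*(t)=\frac{\rho}{1-\rho}\int_0^\lambda\Prob(W+S_e+Z(u)>t)\,du-\frac1{1-\rho}\int_0^{\rho\lambda}\Prob(W+Z(u)>t)\,du .
\]
We have $\E e^{\eta S_e}=1/\rho$ and $\E e^{\eta Z(u)}=e^{\sigma\eta u}$. So $e^{\eta t}R_*(t)$ is bounded, and by dominated convergence it tends to
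\[
\frac{\sigma}{\E[Se^{\eta S}]-\sigma}\int_{\rho\lambda}^{\lambda}e^{\sigma\eta u}\,du ,
\]
which is $\lambda$ times the claimed limit.

The left side of \eqref{eq:R} is the transform of $\sum_{k\ge1}(G-\delta_0)^{*(k-1)}*R^k/k!$. Hence $|R-R_*|\le M*R^2$, where
\[
M=\sum_{k\ge2}\frac{\lambda^{k-2}}{k!}(G+\delta_0)^{*(k-1)},\qquad M_0:=\int e^{\eta y}M(dy)<\infty .
\]
So $r(t)=e^{\eta t}R(t)$ satisfies $r(t)\le C+M_0\sup_{0\le u\le t}r(u)R(u)$ for a constant $C$. Since $R\to0$, the function $r$ is bounded. Dominated convergence now gives $e^{\eta t}(M*R^2)(t)\to0$.
\end{proof}

For exponential service with rate $\mu$ we get $\eta=\mu F(0)$, and
\[
1-F(t)\sim\frac{e^{\lambda\gamma\mu}-e^{\lambda F(0)}}{\lambda(\gamma\mu)^2}\,e^{-\mu F(0)t}.
\]
This is the decay rate that \cite{R} observed numerically for fixed populations.

\section{Fixed number of customers}\label{sec:fixed}

A function is \emph{Liouvillian} on an interval if it lies in a field of functions, meromorphic near that interval, that is built from $\mathbb C$ in finitely many steps. Each step adjoins an algebraic element, an \emph{integral} $\theta$ (with $\theta'$ in the previous field), or an \emph{exponential} $\theta$ (with $\theta'/\theta$ in the previous field). This is the usual meaning of solvability by quadratures, and it includes all elementary functions.

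\begin{theorem}\label{thm:no}
Let $F$ be an equilibrium of the index cost model with exactly $N+1$ customers.
\begin{itemize}
\item[(1)] If $S\equiv1$ and $N\ge2$, then $F$ is not Liouvillian on any subinterval of $(1,2)$.
\item[(2)] If $S$ is exponential and $N=2$, then $F$ is not Liouvillian on any subinterval of $(0,\infty)$.
\end{itemize}
\end{theorem}

By Lemma \ref{lem:shape}, $c=c_e$ on $[0,\infty)$. Letting $t\to\infty$ in \eqref{eq:cost2} gives $c_e=N\gamma$. Thus
\begin{equation}\label{eq:fixed}
N\sigma F'=1-p\quad\text{a.e. on }(0,\infty),\qquad F(0)=\gamma/\sigma\in(0,1).
\end{equation}

\begin{remark}
Such an equilibrium exists. The value $p(t)$ is Lipschitz, in total variation, in the arrival law up to time $t$. So Picard iteration solves \eqref{eq:fixed} as long as $F<1$. Along the solution, $\E V(t)=N\gamma(1-F(t))$. Hence $F$ cannot reach $1$ at a finite time, since recent arrivals would leave a positive expected workload. It tends to $1$ because $\E V(t)\to0$.
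\end{remark}

In both proofs we replace the fields of the tower by their algebraic closures. The constants are still $\mathbb C$. A nontrivial step then has the form $\KK\subset\overline{\KK(\theta)}$, with $\KK$ algebraically closed and $\theta$ transcendental over $\KK$. An element of $\overline{\KK(\theta)}$ is an algebraic function of $\theta$. Its Puiseux expansions have coefficients in $\KK$ and may be differentiated term by term. We need two standard facts.
\begin{itemize}
\item[(P1)] In an expansion at $\theta=\infty$, differentiation does not raise the degree. If $\theta$ is an exponential, it preserves every nonzero degree. If $\theta$ is an integral, it lowers the degree of a nonconstant polynomial by at most one.
\item[(P2)] Call $\theta_0\in\KK$ \emph{ordinary} unless $\theta$ is an exponential and $\theta_0=0$. At an ordinary point, $\zeta=\theta-\theta_0$ satisfies $\zeta'=k_0+k_1\zeta$ with $k_0,k_1\in\KK$ and $k_0\ne0$. So differentiation lowers every nonzero order in $\zeta$ by exactly one, and no derivative has order $-1$.
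\end{itemize}
The nonvanishing assertions hold because there are no new constants. A failure of (P1) for $\sum w_i\theta^i$ of degree $j$ would make $w_j\theta^j$ or $jw_j\theta+w_{j-1}$ constant. If $k_0=0$ in (P2), then $\theta-\theta_0$ or $\theta/\theta_0$ would be constant.

\subsection{Deterministic service}

\begin{lemma}\label{lem:alg}
For $N\ge2$, no algebraic function $x(y)$ satisfies
\begin{equation}\label{eq:abel}
(1-y^N)\frac{dx}{dy}=1-x^N-N(1-y)x^{N-1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $x$ be an algebraic solution. Comparing leading terms shows that $x$ has no pole where $y^N=1$, and that any other finite pole has order $1/(N-1)$.

Expand a branch at $u=y-1$. Its value $\xi$ at $u=0$ satisfies $\xi^N=1$. With $x=\xi+w$, the equation becomes
\[
\xi u\frac{dw}{du}-w=-u+\big(\text{terms of degree at least two in }u,w\big).
\]
The left side multiplies $u^\nu$ by $\xi\nu-1$. For rational $\nu>0$, this factor vanishes only if $\xi=\nu=1$. So $w$ has order at least one, and its coefficient of $u$ satisfies $(\xi-1)w_1=-1$. Thus $\xi\ne1$ and $w_1=1/(1-\xi)$. Two different solutions cannot have the same $\xi$, since the leading exponent $\nu$ of their difference would satisfy $\xi\nu=1$.

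Let $x_1,\dots,x_d$ be all the solutions in $\overline{\mathbb C(y)}$, and let $\tau=\sum_ix_i$. We have shown that $1\le d\le N-1$. Since $1/(1-\xi)$ has real part $1/2$,
\begin{equation}\label{eq:trace}
\operatorname{Re}\frac{d\tau}{dy}(1)=\frac d2\in(0,N).
\end{equation}
The solutions are permuted by every automorphism of $\overline{\mathbb C(y)}$ that fixes $y$ and preserves $\mathbb C$. Hence $P(X)=\prod_i(X-x_i)$ has coefficients in $\mathbb Q(y)$.

If $N=2$, then $d=1$ and $x_1\in\mathbb Q(y)$. Setting $y=-1$ in \eqref{eq:abel} makes $x_1(-1)$ a rational root of $X^2+4X-1$, which is impossible.

Let $N\ge3$. The finite poles of the $x_i$ have order less than one, so the rational function $\tau$ is a polynomial. Suppose that a branch behaves like $zy^\nu$ at infinity, with $\nu>0$ and $z\ne0$. The terms $y^N\,dx/dy$, $x^N$ and $yx^{N-1}$ have degrees $N-1+\nu$, $N\nu$ and $1+(N-1)\nu$, which are distinct unless $\nu=1$. So $\nu=1$, and
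\[
z^{N-1}-Nz^{N-2}-1=0 .
\]
This polynomial is irreducible over $\mathbb Q$ by Perron's criterion \cite{Pe}: an integer polynomial $z^n+a_1z^{n-1}+\dots+a_n$ with $a_n\neq0$ is irreducible if $|a_1|>1+|a_2|+\dots+|a_n|$.

Each limit $z_i=\lim_{y\to\infty}x_i/y$ is therefore zero or a root of this irreducible polynomial. Moreover, $\prod_i(X-z_i)=\lim_{y\to\infty}y^{-d}P(yX)$ has rational coefficients and degree at most $N-1$. Hence the $z_i$ are all zero, or they are exactly the $N-1$ roots. So $\tau$ is affine with slope $0$ or $N$, contradicting \eqref{eq:trace}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:no}(1)]
Put $x(t)=1-F(t)$ and $y(t)=x(t-1)$. On $(0,1)$ we have $p=x^N$. At $t\in(1,2)$ the system is empty if nobody has come, or if exactly one customer has come and she did so by time $t-1$. So on $(1,2)$, equation \eqref{eq:fixed} gives
\begin{equation}\label{eq:xy}
-N\sigma y'=1-y^N,\qquad -N\sigma x'=1-x^N-N(1-y)x^{N-1}.
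\end{equation}
The function $y$ is not constant, and $\mathbb C(y)$ is a differential field.

Suppose that $x$ is Liouvillian. Adjoining $y$ to its tower gives a tower over $\mathbb C(y)$. Consider the last step $\KK\subset\overline{\KK(\theta)}$, and expand $x$ at $\theta=\infty$. If the degree of $x$ were positive, then by (P1) the term $x^N$ would dominate all others in the second equation of \eqref{eq:xy}. So the degree is at most zero, and the coefficient of $\theta^0$ is a solution of that equation in $\KK$. Repeating this step, as in \cite{Ro}, we reach a solution that is algebraic over $\mathbb C(y)$. It satisfies \eqref{eq:abel}, contradicting Lemma \ref{lem:alg}.
\end{proof}

\subsection{Exponential service}

\begin{proof}[Proof of Theorem \ref{thm:no}(2)]
Choose the unit of time so that $m=1$, and let $f=F'$. Let $b(t)$ be the probability that a lone customer with arrival law $F$ is in the system at time $t$. Let $q(t)$ be the probability that both of two such customers are in it. The expected workload of the two is $1-p+q$. Hence, for $t>0$,
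\[
b'=f-b,\qquad q'=2fb-q,\qquad 2\sigma f+q+2\gamma F=2\gamma .
\]
These functions are analytic, $f>0$, and $b,f,b',f'$ tend to zero as $t\to\infty$. Eliminating $q$ gives
\begin{equation}\label{eq:third}
\sigma f''+(\sigma+\gamma)f'+\gamma f+(fb)'=0,\qquad f=b'+b .
\end{equation}
In particular $b$ is not constant. If $F$ is Liouvillian, then so is $b$. Thus $b\in\overline{\KK(\theta)}\setminus\KK$ for some step of a tower.

\emph{Ordinary points.} Suppose that $b$ has a pole of order $\nu$ at an ordinary point. By (P2), $f''$ and $(fb)'$ have poles of orders $\nu+3$ and $2\nu+2$, so $\nu=1$. But \eqref{eq:third} shows that
\[
\gamma b=-\big(\sigma f'+(\sigma+\gamma)f+\gamma b+fb\big)'
\]
is a derivative, which contradicts (P2). So $b$ has no pole there.

Next suppose that its expansion has a least noninteger exponent $\nu$. Then $\sigma b'''$ contains $\zeta^{\nu-3}$. Since $(fb)'=\frac12(b^2)''+(b^2)'$, all noninteger exponents in the other terms of \eqref{eq:third} are at least $\nu-2$, which is impossible.

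Thus $b$ is finite and unramified at all ordinary points. By the Riemann--Hurwitz formula, $b\in\KK[\theta]$ if $\theta$ is an integral. If $\theta$ is an exponential, then $b$ is a Laurent polynomial in some $\theta^{1/j}$, which we rename $\theta$. In both cases, \eqref{eq:third} and (P1) give
\begin{equation}\label{eq:deg}
\deg(fb)'\le\deg f .
\end{equation}

\emph{The exponential case.} If $b$ contains a positive power of $\theta$, then \eqref{eq:deg} and (P1) force $\deg(fb)=0$. So $f$ contains only negative powers. Since $f=b'+b\ne0$, the function $b$ contains a negative power too. The same argument with $1/\theta$ shows that $f$ contains only positive powers, a contradiction. By symmetry $b$ cannot contain a negative power either, contrary to $b\notin\KK$.

\emph{The integral case.} By \eqref{eq:deg} and (P1), $b=b_1\theta+b_0$ with $b_0,b_1\in\KK$ and $b_1\ne0$. For each constant $\varepsilon$, the substitution $\theta\mapsto\theta+\varepsilon$ commutes with differentiation. So $b+\varepsilon b_1$ also solves \eqref{eq:third}. Put $f_1=b_1'+b_1$. The coefficients of $\varepsilon^2$ and $\varepsilon$ give
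\begin{equation}\label{eq:eps}
f_1b_1=C\in\mathbb C,\qquad \sigma f_1''+(\sigma+\gamma)f_1'+\gamma f_1+(f_1b+fb_1)'=0 .
\end{equation}

If $C=0$, then $f_1=0$ and $b_1'=-b_1$, and \eqref{eq:eps} gives $f'=f$. Now \eqref{eq:third} reads $2(\sigma+\gamma)f+f^2=0$, which is impossible since $f>0$.

Let $C\ne0$. The element $b_1$ is algebraic over a field of meromorphic functions containing $b$, so on a smaller interval we may regard it as an analytic function. The first equation in \eqref{eq:eps} gives $b_1^2=C+C_1e^{-2t}$ for a constant $C_1$. Continue \eqref{eq:eps} analytically along the positive axis, going around the branch point of $b_1$ if there is one. As $t\to\infty$, both $b_1$ and $f_1$ tend to a square root of $C$, and their derivatives tend to zero. The second equation then gives $\gamma\sqrt C=0$, a contradiction.
\end{proof}

\section{Concluding remarks}\label{sec:end}

For a Poisson population, the arrival game with linear costs is linearized by the transform \eqref{eq:T}, and for discrete service times its equilibrium is piecewise elementary. For deterministic service in the index cost model, this settles the question for both standard types of population. There is a closed form for two customers and for every Poisson population, and there is none for any larger fixed population.

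Two questions about exponential service remain open. For a Poisson population we obtain a convergent iteration and, in the index cost model, the exact mean and tail constant. We have neither found nor excluded a finite formula. For fixed populations we have excluded one only for three customers, although we expect the same for every larger number.

Lemma \ref{lem:key} holds for an arbitrary initial workload, so it can be restarted whenever the cost parameters change. This suggests a way to treat earliness costs and several customer classes. The integration by parts that leads to \eqref{eq:defect} uses the linearity of the order penalty, and nonlinear penalties would need a further idea.

\end{document}
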